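# The Value of Nostalgia: Memory versus Range Searches in Density-Based Clustering over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DenForest clusters a sliding window with one range search and $O(1)$ words per point. It replaces the cores of DBSCAN with *nostalgic cores*, which ignore neighbors that arrive later. This paper asks what it costs to count those neighbors.

Let a core count up to $\lambda$ later neighbors, so that $\lambda=0$ gives DenForest and $\lambda=\tau-1$ gives DBSCAN with density threshold $\tau$. For window size $N\ge5\tau$ and stride $b$, put $m=\min\{\lambda,N/b\}$. We consider algorithms that access unexpired points of a metric space through range searches and distance evaluations. We prove unconditionally that an algorithm using $s$ bits, $r$ searches and $v$ evaluations per point must satisfy
$$s\,(\tau r+v)=\Omega(\tau m)$$
whenever $1\le s\le cm$, for a constant $c>0$. This holds even for randomized algorithms that report only the number of clusters. For DBSCAN in bounded doubling dimension, a deterministic algorithm matches the bound up to a constant factor for every $s=\Omega(\log N)$ in this range.

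**CCS CONCEPTS:** Information systems → Clustering; Theory of computation → Streaming models.

**KEYWORDS:** Density-Based Clustering; Nostalgic Core; Sliding Window; Lower Bound

## 1 INTRODUCTION

Density-based clustering [5] finds groups of arbitrary shape in noisy data. On a stream, the groups must be kept current as a window of recent points advances. Consider a service that tracks topics among its latest million messages. A message near the density threshold may become a core when a similar message arrives, lose that status when an old one expires, and then regain it. Each change can merge or split clusters.

Exact methods pay for these changes in one of two ways. Incremental DBSCAN [4] and DISC [10] store little, but repeat range searches around points they have already seen. Extra-N [15] searches once per point, but keeps state for every future window in which the point will appear.

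DenForest [9] avoids both costs by changing the definition. Its nostalgic cores count only earlier neighbors, so a point never regains core status. Its authors study the clustering quality lost by this change. We ask about the gain: *is nostalgia necessary for DenForest's economy, and what does each later neighbor cost if a core is allowed to count it?*

Table 1 gives the answer in the access model of Section 2.2.

**Table 1: Amortized resources per point, with $m=\min\{\lambda,N/b\}$**

| Method | Cores | Bits | Searches | Evaluations |
|---|---|---|---|---|
| Recomputation | DBSCAN | $O(\log N)$ | $O(N/b)$ | 0 |
| Extra-N [15] | DBSCAN | grows with $N/b$ | 1 | 0 |
| DenForest [9] | $\lambda=0$ | $O(\log N)$ | 1 | 0 |
| **Theorem 1** ($N\ge5\tau$) | any $\lambda$ | $1\le s\le cm$ | $r$ | $\ge c\tau m/s-\tau r$ |
| **Theorem 2** | any $\lambda$ | $O(\log N)$ | $O(1+m)$ | 0 |
| **Theorem 3** (doubling metrics) | DBSCAN | $O(s)$, $\log N\le s\le m$ | 2 | $O(\tau m/s)$ |

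This paper makes three contributions.

- **A lower bound.** When $N\ge5\tau$ and $\min\{\tau,N/b\}=\omega(\log N)$, no exact DBSCAN algorithm in this model matches both the memory and the access cost of DenForest. To our knowledge, this is the first unconditional trade-off of this kind for DBSCAN.
- **Matching algorithms.** For DBSCAN in doubling metrics, the trade-off is determined up to constant factors. For general $\lambda$ and $O(1)$ words per point, each admitted later neighbor costs one range search, up to an $O(\log N)$ factor, until recomputation becomes cheaper.
- **Extensions.** The DBSCAN bound survives access to coordinates in $\mathbb R^{4\tau}$. For $b=1$ and $N\ge\tau\lambda$, the general bound survives access to all expired points. The proof also strengthens a lower bound of Chakraborty, Kamma and Larsen [1] for Boolean vector-matrix-vector queries.

These are worst-case results about memory and data accesses. We claim no lower bound in fixed Euclidean dimension and no matching bound on CPU time.

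Section 2 defines the model. Section 3 proves the lower bound, Section 4 presents the algorithms, and Section 5 gives the extensions. Section 6 discusses earlier work.

## 2 BACKGROUND

### 2.1 Density-Based Clustering over Sliding Windows

A stream $p_1,p_2,\dots$ consists of points of a metric space, with timestamps $p_i.T=i$. The *window* at time $t$ is $\{p_i:t-N<i\le t\}$. The *stride* $b$ divides $N$, and clusters are reported at multiples of $b$.

Two points are *adjacent*, or *neighbors*, if their distance is at most $\epsilon$. Let $N_\epsilon(p)$ be the set of neighbors of $p$ in the window, including $p$. Let $N'_\epsilon(p)$ consist of those with timestamp at most $p.T$.

**Definition 1 ($\lambda$-core).** For $0\le\lambda\le\tau-1$, a window point $p$ is a *$\lambda$-core* if
$$|N'_\epsilon(p)|+\min\{\lambda,\ |N_\epsilon(p)\setminus N'_\epsilon(p)|\}\ge\tau .$$
A *$\lambda$-cluster* is a connected component of $\lambda$-cores. A non-core adjacent to a core is a *border* and may be attached to the cluster of any such core.

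The 0-cores are the nostalgic cores of [9], and the $(\tau-1)$-cores are the cores of DBSCAN. We omit $\lambda$ when it is clear.

A metric has *doubling dimension* at most $d$ if every ball is covered by $2^d$ balls of half its radius.

### 2.2 Access Model

While a stride is processed, the old window and the incoming points are *accessible*. An algorithm names points by timestamp and has two operations.

- A *distance evaluation* returns the distance between two accessible points.
- A *range search* returns the timestamps of the accessible neighbors of an accessible point.

**Definition 2 (Memory and cost).** An algorithm uses *$s$ bits per point* if it carries at most $sN$ bits from one stride to the next. Its *cost* is the number of distance evaluations plus $\tau$ times the number of range searches.

The weight $\tau$ is the output size of a search around a point at the density threshold. The window and the index serving the searches are not charged to memory. Computation, the current time and read access to a random string are free. A randomized algorithm must, on each stream, have all its outputs correct with probability at least $2/3$.

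DenForest uses $O(\log N)$ bits per point and has cost $\tau$ per point.

## 3 THE LOWER BOUND

### 3.1 Overview

**Theorem 1.** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $N\ge5\tau$, $m=\min\{\lambda,N/b\}$ and $1\le s\le cm$. Every algorithm that uses $s$ bits per point and reports the number of $\lambda$-clusters has expected cost at least $c\tau m/s$ per point on some stream of at most $2N$ points. If $\lambda\ge\tau/2$, this holds even for algorithms restricted to metrics of doubling dimension at most $d_0$.*

The proof hides a set $x$ in the adjacencies of the window. The set is a constant factor too large to remember. Arrivals and departures switch cores on and off, so that the cluster count reveals whether $x$ is disjoint from a query set $y$. Each such test forces the algorithm to reread a constant fraction of the table hiding $x$.

The difficulty is to repeat the test. Points that encode earlier queries stay in the window, where they could reveal $x$ at no memory charge. We therefore split each query between arriving and expiring points, so that the part left in the window is uniformly random.

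### 3.2 Hidden Table Problem

Consider $L$ *segments* of $w$ entries each, partitioned into *bundles* of $w$ segments. A random *marking* $h$ chooses, independently for each bundle, a uniform bijection from its segments to $[w]=\{1,\dots,w\}$. This marks one entry in each segment.

For a set $x$ of segments, the table $M(x,h)$ is blank at unmarked entries. The marked entry of a segment holds 1 if the segment is in $x$, and 0 otherwise.

Fix $4\ell-1$ of the segments, with $\ell$ as large as possible. For $i\in\{0,1\}$, let $\mu_i$ be uniform on pairs $(x,y)$ of $\ell$-subsets of these segments with $|x\cap y|=i$. We use Razborov's corruption lemma [13]: there are constants $\gamma\in(0,1]$ and $\delta>0$ such that, for all large $L$ and all families $X,Y$,
$$\mu_1(X\times Y)\ge\gamma\,\mu_0(X\times Y)-2^{-\delta L}.\tag{1}$$

**Problem 1 (Hidden table).** Let $(x,y)$, $h$ and a random string $\rho$ be independent. A decoder receives $y$, $\rho$ and an advice string $\sigma(x,h,\rho)$. It may probe entries of $M(x,h)$, and must decide whether $x\cap y=\emptyset$.

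**Lemma 1.** *There are absolute constants $\eta>0$ and $L_0$ with the following property. If $L\ge L_0$, the advice has $H=\lfloor\eta L\rfloor$ bits, and the decoder errs with probability at most $\gamma/8$ under each of $\mu_0,\mu_1$, then it makes at least $Hw/60$ probes in expectation under $\mu_0$.*

*Proof.* Assume that no entry is probed twice. Call a probe of a marked entry a *hit*, and put $B=\lfloor Hw/30\rfloor$.

We first show that hits are rare. Fix $x,y,\rho$ and a candidate advice string. If the first $H$ hits occur at a prescribed set of steps, the run is determined up to the $H$-th hit. In particular, $H$ marked entries are prescribed. The probability that $k$ prescribed entries of one bundle are all marked is at most
$$\frac1{w(w-1)\cdots(w-k+1)}\le(w!)^{-k/w}\le(e/w)^k .$$
Hence $H$ hits occur within $B$ probes with probability at most
$$\binom BH(e/w)^H\le\Big(\frac{e^2B}{Hw}\Big)^H\le4^{-H}.$$
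A union bound over the $2^H$ advice strings gives probability at most $2^{-H}$ for the actual advice.

Call a run *good* if it answers "disjoint" after at most $B$ probes and fewer than $H$ hits. Fix $h$ and $\rho$. Label each pair $(x,y)$ whose run is good by $(\sigma_0,I,J)$, where $\sigma_0$ is the advice, $I$ is the set of segments hit, and $J=x\cap I$.

Whenever $x\cap I=J$, the tables $M(x,h)$ and $M(J,h)$ agree on all unmarked entries and on all segments of $I$. The pairs with a given label therefore form the product of
$$X=\{x:\sigma(x,h,\rho)=\sigma_0,\ x\cap I=J\}$$
and
$$Y=\{y:\text{the run on }M(J,h)\text{ with advice }\sigma_0\text{ is good and hits exactly }I\}.$$

There are at most $2^H(eL/H)^H2^H$ labels, which is at most $2^{\delta L/2}$ for small enough $\eta$. Summing (1) over the labels and averaging over $h,\rho$ gives
$$\Pr_{\mu_1}[\text{good}]\ge\gamma\Pr_{\mu_0}[\text{good}]-2^{-\delta L/2}.$$
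A good run is wrong under $\mu_1$, so $\Pr_{\mu_0}[\text{good}]\le1/8+o(1)$.

Under $\mu_0$, a run with at most $B$ probes is good, is wrong, or has at least $H$ hits. These cases have total probability at most $1/4+o(1)\le1/2$. The expected number of probes is thus at least $(B+1)/2\ge Hw/60$. □

### 3.3 Switches and Controls

Let $C$ be a large constant, and choose $c$ small enough that $g=\lceil Cs\rceil\le m/16$. Table 2 defines the remaining parameters.

**Table 2: Notation**

| Symbol | Meaning | Bounds |
|---|---|---|
| $w=\lfloor\tau/(8g)\rfloor$ | segment length | $w\ge2$ |
| $n=gw$ | switches per side | $\tau/16\le n\le\tau/8$ |
| $K=\lfloor N/(5\tau)\rfloor$ | gadgets | $K\ge N/(10\tau)$ |
| $E=\lfloor m/(16g)\rfloor$ | epochs | $E\ge m/(32g)$ |
| $R=gE$ | rounds | $g\le R\le m/16$ |
| $L=Kng$ | segments | $L\ge Ng/160$ |

**Tables.** Each gadget has an $n\times n$ table. Its columns form $g$ *blocks* of size $w$, and its rows form $g$ *bands* of size $w$. Segment $(\kappa,i,j)$ is the part of row $i$ in block $j$ of gadget $\kappa$. The segments sharing a gadget, a band and a block form a bundle. Together the tables make up $M(x,h)$. Every row and every column has exactly $g$ marked entries.

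**Points.** A gadget has a left and a right *side*. The left side has one *switch* per row, and the right side has one per column. Every switch has a *mirror*, placed on the opposite side. Each side also has $\tau$ *anchors* and some *controls*. The points of a side other than its switches are its *ballast*.

**Adjacency.** The adjacent pairs are exactly the following.

1. The ballast of a side is a clique. If $\lambda\ge\tau/2$, the switches of a side also form a clique.
2. An entry holding 1 joins the switch of its row to the switch of its column. An entry holding 0 joins each of these two switches to the mirror of the other.
3. A control is adjacent to a subset of the switches of its side, specified below.
4. The $A$ youngest anchors of a side are adjacent to all its switches. Here $A=\tau-1-g-2R-n'$, with $n'=n$ if $\lambda\ge\tau/2$ and $n'=1$ otherwise. Table 2 gives $1\le A\le\tau$.

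For now, distinct points have distance $\epsilon$ if adjacent and $2\epsilon$ otherwise. This is a metric.

**Arrival order.** Let $u$ be the least multiple of $b$ that is at least $2K$, and put $D=4Ru$. Since $u\le2K+b\le2N/m$, we have $D\le N/2$. The stream has three parts.

- Positions $1,\dots,D$ hold the *old* controls.
- Positions $D+1,\dots,N$ hold the mirrors, the anchors and, last, the switches. These number $2K(2n+\tau)\le N/2$.
- Positions $N+1,\dots,N+D$ hold the *new* controls.

Unused positions hold extra ballast of one fixed side, adjacent to no switch.

After time $N$, the window makes $4R$ *steps* of $u$ positions each. The controls are placed so that, in each step, every side loses one old control and gains one new control. Each step ends at a reporting time. Four steps form a *round*, and $g$ rounds form an *epoch*.

**Controls.** In each round, a gadget has a target set $U$ of rows and a target set $V$ of columns. Draw a fresh uniform subset $\alpha\subseteq[n]$. Let $\beta$ be the subset whose indicator agrees with that of $\alpha$ on $U$ and disagrees elsewhere. Table 3 lists the switches adjacent to each control. A bar denotes complement in $[n]$.

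**Table 3: One round**

| Step | Left, leaving | Left, arriving | Right, leaving | Right, arriving |
|---|---|---|---|---|
| 1 | $\bar\alpha$ | $\beta$ | $\emptyset$ | $V$ |
| 2 | $\alpha$ | $\bar\beta$ | $[n]$ | $\bar V$ |
| 3 | $\alpha$ | $\bar\beta$ | $\emptyset$ | $V$ |
| 4 | $\bar\alpha$ | $\beta$ | $[n]$ | $\bar V$ |

Epoch $k$ encodes a set $y_k$ of segments. In its $j$-th round, gadget $\kappa$ takes $U=\{i:(\kappa,i,j)\in y_k\}$ and lets $V$ be block $j$.

**Example 1.** Let $n=4$, $U=\{1,2\}$ and $\alpha=\{1,3\}$, so that $\beta=\{1,4\}$. Step 1 changes the neighbor counts of the left switches by $(+1,-1,0,0)$, and step 2 restores them. Step 3 changes them by $(-1,+1,0,0)$, and step 4 restores them. Exactly the switches of $U$ rise above their initial count.

**Lemma 2.** *The number of clusters is $2K$ after every step of epoch $k$ if and only if $x\cap y_k=\emptyset$.*

*Proof.* All anchors stay in the window from time $N$ to time $N+D$. The youngest anchor of a side is therefore a core, and it is adjacent to every point of that side. So the cores of a side lie in one cluster. The two sides of a gadget merge exactly when an entry holding 1 joins two core switches.

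Every switch is adjacent to two old and two new controls per round. It thus has at most $g+2R+n'-1\le\lambda$ younger neighbors. The cap in Definition 1 has no effect, and a switch is a core exactly when it has at least $\tau$ neighbors. At time $N$ it has $n'+g+2R+A=\tau-1$ neighbors.

By Table 3, all switch counts return to $\tau-1$ after steps 2 and 4. After step 1, the core switches are $\alpha\cap\beta=U\cap\alpha$ on the left and $V$ on the right. After step 3, they are $\bar\alpha\cap\bar\beta=U\setminus\alpha$ and $V$. Hence the sides merge at the end of some step of a round exactly when $U\times V$ contains a 1. Taking all gadgets and all rounds of the epoch proves the claim. □

**Lemma 3.** *If $\lambda\ge\tau/2$, the same adjacencies are realized in a metric whose doubling dimension is bounded by an absolute constant. The distance between two positions of the stream depends on $(x,h)$ and on the control subsets only through whether the two points are adjacent.*

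*Proof.* Each gadget consists of four cliques, or *groups*: left ballast, left switches, right switches and right ballast. Number them $0,\dots,3$, and put $\xi=\epsilon/(4N)$. Define the distance between $p$ and $q$ as

- $\xi|p.T-q.T|$, which is less than $\epsilon/2$, within a group;
- $\epsilon$ if adjacent and $\epsilon+\xi$ otherwise, between groups of one gadget;
- $3\epsilon|\kappa-\kappa'|$ between gadgets $\kappa\ne\kappa'$.

Two distinct points of one group are at least $\xi$ apart, and their distances to any point outside the group differ by at most $\xi$. This gives the triangle inequality for such triples, and the other cases are immediate.

Map a point $p$ in group $i$ of gadget $\kappa$ to the real number $(4\kappa+i)\epsilon+\xi\,p.T$. This changes every distance by a factor of at most 6 in either direction. The doubling dimension is therefore bounded by an absolute constant. □

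### 3.4 Proof of Theorem 1

Run a constant number of independent copies of the algorithm and take majority outputs. This reduces the error to $\gamma/8$ and multiplies memory and cost by a constant. Since $L\ge CsN/160$, a large $C$ ensures that $L\ge L_0$ and that the memory fits in $\lfloor\eta L\rfloor$ bits.

Draw $h$ at random, and draw $x$ from the first marginal of $\mu_0$. Given $x$, draw $y_1,\dots,y_E$ independently from $\mu_0(\,\cdot\mid x)$. Build the stream of Section 3.3, using the metric of Lemma 3 when $\lambda\ge\tau/2$.

Fix an epoch $k$. We turn the algorithm's work in this epoch into a decoder for Problem 1 with $y=y_k$.

For fixed $U$, the map $\alpha\mapsto\beta$ is a bijection. In epochs before $k$ we may therefore draw $\beta$ uniformly and derive $\alpha$ from it, without changing the distribution. Let $\rho$ consist of

- the sets $\beta$ of epochs before $k$;
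- the sets $\alpha$ of epochs $k,\dots,E$;
- independent seeds used to sample $y_1,\dots,y_{k-1}$ from $x$;
- the algorithm's random string.

Then $\rho$ is independent of $(x,y_k,h)$. The stream up to the start of epoch $k$ is determined by $(x,h,\rho)$. So is the algorithm's memory at that time, which we take as the advice.

The decoder resumes the algorithm from this memory. The old controls of earlier epochs have expired and are inaccessible. Every accessible control is known from $\rho$ and $y_k$. The only unknown adjacencies are those created by the table.

A distance evaluation can therefore be simulated with at most one probe. A range search needs at most one row or column of one gadget, that is, $n\le\tau$ probes. So the number of probes is at most the algorithm's cost in the epoch.

The decoder answers according to Lemma 2. The simulated stream is a valid input whether $(x,y_k)$ comes from $\mu_0$ or $\mu_1$, so the error is at most $\gamma/8$ in both cases. By Lemma 1, the expected cost of epoch $k$ is
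$$\Omega(Lw)=\Omega(Kn^2)=\Omega(N\tau).$$

Summing over the $E=\Omega(m/s)$ epochs gives expected cost $\Omega(N\tau m/s)$ on a stream of at most $2N$ points. Some fixed stream attains at least this average. Decreasing $c$ if necessary completes the proof. □

## 4 MATCHING ALGORITHMS

Both algorithms process a stride one position at a time and discard search results outside the current window. Timestamps are stored modulo a constant multiple of $N$.

### 4.1 Linear Space

The first algorithm is a direct extension of the DenTree of [9]. It shows that, with $O(1)$ words per point, Theorem 1 is within an $O(\log N)$ factor of optimal wherever it applies.

**Theorem 2.** *In every metric, $\lambda$-clusters and their borders can be maintained deterministically with $O(\log N)$ bits and $O(1+m)$ amortized range searches per point, and no distance evaluations.*

*Proof.* Recomputing at every stride takes $O(N/b)$ searches per point. It remains to achieve $1+\lambda$.

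Let $j(p)$ be the number of younger neighbors of $p$, capped at $\lambda$. It never decreases during the life of $p$. Let $q$ be the $(\tau-j(p))$-th youngest member of $N'_\epsilon(p)$. Put $p.T_c=q.T+N$, or $-\infty$ if there is no such member. Then $p$ stays a core before time $p.T_c$, and is a core from that time on only if $j(p)$ increases.

*Refresh* $p$ when it arrives and whenever $j(p)$ increases, which the search of the arriving neighbor detects. A refresh runs one range search from $p$ and recomputes $p.T_c$. It then *offers* an edge to each neighbor $q$, with expiration time $\min\{p.T_c,q.T_c\}$. A point is refreshed at most $1+\lambda$ times.

An unexpired offered edge joins two cores. Conversely, two adjacent cores are joined by the edge offered at the later of their last refreshes, and that edge is unexpired. The unexpired offered edges therefore connect exactly the clusters.

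Store only a maximum spanning forest of these edges, weighted by expiration time. When an offered edge closes a cycle, discard a lightest edge of the cycle. Expiring edges are the lightest of all, so removing them leaves a maximum spanning forest of the remaining edges.

For borders, each point stores the neighbor with the largest $T_c$ seen so far. The refreshes keep these pointers current. □

### 4.2 The Full Trade-off for DBSCAN

Let $\lambda=\tau-1$, let the doubling dimension be bounded by a constant, and let $\log N\le s\le m$. Put $\theta=\lceil\tau/s\rceil$. The algorithm remembers failed adjacency tests, using $O(1)$ bits per $\theta$ failures.

**STEP 1 (Assigning Cells).** Run a range search from each arriving point, and evaluate its distance to the *centers* returned. The point joins the *cell* of a window center within distance $\epsilon/2$. If there is none, it becomes the center of a new cell. Every cell is a clique. Two distinct cells become *linked* when a search finds adjacent window points in them.

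**STEP 2 (Counting Neighbors).** Also run a range search from each departing point. For every window point, maintain its number of neighbors in its own cell and in each linked cell. These counters identify the cores.

Write $|P|$ for the number of window points in cell $P$. Call $P$ *heavy* if $|P|\ge\tau$, and *light* otherwise. A cell is *touched* by a stride if it, or a cell linked to it, gains or loses a point.

**STEP 3 (Scanning Light Cells).** At the end of the stride, scan every ordered pair $(P,Q)$ of linked light cells of which at least one was touched. For each window point $p\in P$:

1. List, in timestamp order, the cores of $Q$ that are not yet *recorded* as non-neighbors of $p$.
2. Evaluate their distances to $p$ until a neighbor is found or the list ends.
3. Store a bit $a(p,Q)$ saying whether a neighbor was found. If $f_p$ evaluations failed, put $z_p=\lfloor f_p/\theta\rfloor$.

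**STEP 4 (Recording Failures).** Let $z=\sum_pz_p$. If $z\ge|P|+|Q|$, append a *record* to a list kept for $(P,Q)$. It contains the time, the intervals of within-cell arrival ranks occupied by the window points of $P$ and $Q$, a bitmap of the cores of $Q$, and the numbers $z_p$ in unary. The first $\theta z_p$ points on the list of $p$ are now recorded as non-neighbors of $p$. A record is discarded after $N$ further arrivals.

The recorded non-neighbors of $p$ are not stored explicitly. They are recovered by replaying, in order, the records that involve $p$, which needs no distance evaluation. These records were all created during the life of $p$, so none is discarded while $p$ is in the window.

**Lemma 4.** *Step 1 makes $O(1)$ evaluations per point, and each cell is ever linked to $O(1)$ cells.*

*Proof.* Centers whose timestamps differ by less than $N$ are more than $\epsilon/2$ apart. By the doubling property, a ball of radius $2\epsilon$ contains $O(1)$ centers from any $N$ consecutive positions. This proves the first claim. The centers of linked cells are within distance $2\epsilon$, and their timestamps differ by less than $2N$. This proves the second. □

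**Lemma 5.** *Each point is the younger member of $O(\tau)$ recorded pairs.*

*Proof.* When a pair is recorded, its older member is in the window and in a light cell. It is therefore among the last $\tau$ arrivals in that cell, and the same was true when the younger member arrived. Lemma 4 leaves $O(\tau)$ candidates for the older member. Each ordered pair is recorded at most once. □

**Theorem 3.** *In a metric of bounded doubling dimension, for $\lambda=\tau-1$ and $\log N\le s\le m$, this deterministic algorithm maintains the exact DBSCAN clusters and borders. It uses $O(s)$ bits, two range searches and $O(\tau m/s)$ amortized distance evaluations per point.*

*Proof.* **Correctness.** For linked light cells $P,Q$ and $p\in P$, the bit $a(p,Q)$ says whether $p$ has a core neighbor in $Q$. A scan skips only true non-neighbors, and an untouched pair has unchanged points and cores. If $Q$ is heavy, all its points are cores, so the counter of $p$ for $Q$ gives the same information.

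The cores of a cell form a clique. For any two linked cells, at least one direction tells us whether they contain adjacent cores. This determines the clusters. A non-core lies in a light cell, so we know every cell in which it has a core neighbor. This determines the borders.

**Evaluations.** A scan makes at most $\sum_p(f_p+1)\le\theta(z+|P|)$ evaluations. If it creates a record, charge $\theta z$ of them to the newly recorded pairs. By Lemma 5, these charges total $O(\tau)$ per point.

Whether or not a record is created, at most $2\theta(|P|+|Q|)$ evaluations remain. By Lemma 4, a stride causes $O(b)$ scans, and each cell takes part in $O(1)$ of them. Summed over these scans, $|P|+|Q|$ is $O(\min\{b\tau,N\})$. The total per point is $O(\tau+\theta m)=O(\tau m/s)$.

**Memory.** Cells, links and counters take $O(N\log N)$ bits. A record takes $O(\log N+z)$ bits, because $z\ge|P|+|Q|$. There are $O(N)$ retained records, and their pairs involve only the last $2N$ points. Lemma 5 gives $\sum\theta z=O(\tau N)$ over these records, so $\sum z=O(sN)$. □

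**Corollary 1.** *Fix $d\ge d_0$. There is a constant $C_d$ such that, for $N\ge5\tau$ and $C_d\log N\le s\le c\min\{\tau-1,N/b\}$, the optimal amortized cost of exact sliding-window DBSCAN in doubling dimension $d$, with $s$ bits per point, is*
$$\Theta\!\left(\frac{\tau\,\min\{\tau,N/b\}}{s}\right).$$
*The order is the same for deterministic and randomized algorithms.*

## 5 EXTENSIONS OF THE LOWER BOUND

### 5.1 Explicit Coordinates

**Theorem 4.** *For $\lambda\ge\tau/2$, the bound of Theorem 1 also holds in Euclidean $\mathbb R^{4\tau}$, with the reading of one coordinate of an accessible point replacing the distance evaluation as the unit-cost operation.*

*Proof.* Scale so that $\epsilon^2=10n$. Let $\chi(p),\chi'(p)\in\{\pm1\}^n$ record the adjacency of $p$ to the left and right switches of its gadget, with $+1$ meaning adjacent. Let $\mathbf e_i$ be a unit vector, and let $o(k)\in\{0,1\}^{26n-4}$ consist of $k$ ones followed by zeros. Place the points of gadget $\kappa$ as follows.

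| Group | Coordinates |
|---|---|
| left ballast $p$ | $(\chi(p),\ 0,\ o(0),\ 4n\kappa)$ |
| left switch of row $i$ | $(\mathbf e_i,\ 0,\ o(9n-1),\ 4n\kappa)$ |
| right switch $p$ of column $j$ | $(\chi(p),\ \mathbf e_j,\ o(18n-3),\ 4n\kappa)$ |
| right ballast $p$ | $(0,\ \chi'(p),\ o(26n-4),\ 4n\kappa)$ |

Squared distances within a group are at most $4n+2$. Between consecutive groups they are $10n-2$ for adjacent pairs and $10n+2$ otherwise. All other squared distances are at least $\min\{17n-3,16n^2\}>10n$. The dimension is $28n-3\le4\tau$.

The adjacencies are thus unchanged. Each coordinate depends on at most one table entry, or on the subset of that point itself if it is a control. The simulation of Section 3.4 applies as written. □

### 5.2 Archived Points

Section 3.4 uses the fact that expired points are inaccessible. In a large window this assumption can be removed.

**Theorem 5.** *If $b=1$ and $N\ge\tau\lambda$, the bound of Theorem 1 for general metrics holds even when all past points remain accessible.*

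*Proof.* Now $m=\lambda$ and $K\ge\lambda/10\ge E$. We give each epoch its own table, by modifying Section 3.3 in three ways.

- Draw $(x_k,y_k)\sim\mu_0$ and $h_k$ independently for each epoch. The $\kappa$-th table of $M(x_k,h_k)$ connects left side $\kappa$ to right side $\kappa+k \bmod K$, by adjacency rule 2.
- Remove the mirrors from the ballast, omit the cliques on switches, and set $A=\tau-2-3R$.
- In epoch $k$, run the $g$ rounds for one paired left and right side at a time. A step now takes two positions, so $D=8KR\le N/2$.

Since $E\le K$, two sides are paired at most once, and no adjacency is created twice. Each switch has exactly $R$ neighbors from the tables. It therefore has $\tau-1$ neighbors at time $N$, and at most $3R\le\lambda$ younger neighbors overall. A mirror has at most $R+1<\tau$ neighbors and is never a core.

At the end of a step, only switches of the current pair can be cores, and only the table of epoch $k$ connects that pair. Lemma 2 thus holds with $x_k$ in place of $x$.

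To analyze epoch $k$, let $\rho$ contain all sets $\alpha$, the triples $(x_i,y_i,h_i)$ for $i\ne k$, and the algorithm's random string. The memory at the start of the epoch is a function of $(x_k,h_k,\rho)$. The decoder knows every adjacency, including those of expired points, except those created by $M(x_k,h_k)$. An evaluation again needs at most one probe, and a search at most $n$. Lemma 1 gives expected cost $\Omega(N\tau)$ per epoch, and we sum as before. □

### 5.3 Vector-Matrix-Vector Queries

A *systematic* data structure keeps a matrix in read-only form, together with $S$ freely readable bits. For Boolean $n\times n$ matrices, Chakraborty et al. [1] prove that computing $Mv$ needs $\Omega(n^3/S)$ probes when $n\le S\le n^2/4$. For the one-bit Boolean query $u^{\mathsf T}Mv$, their bound is $\Omega(n/\log n)$. Lemma 1 removes this gap.

**Corollary 2.** *There is a constant $c'>0$ such that, for $n\le S\le c'n^2$, a systematic structure answering each Boolean query $u^{\mathsf T}Mv$ with error at most $1/n$ needs $\Omega(n^3/S)$ probes on some query.*

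*Proof.* Take $g=\lceil CS/n\rceil$ for a large constant $C$, and $w=\lfloor n/g\rfloor$. Place one $gw\times gw$ table of Section 3.3 in an otherwise zero matrix, reading blanks as 0. For small $c'$ we have $g/n\le\gamma/8$ and $L=g^2w\ge CS/2$, so the $S$ bits are admissible advice.

One query per column block decides whether $x\cap y=\emptyset$, with total error at most $g/n$. By Lemma 1, these $g$ queries need $\Omega(Lw)=\Omega(n^2)$ probes in expectation. □

## 6 RELATED WORKS

Nostalgic cores, core-expiration times and DenTree are due to Kim et al. [9]. Spanning forests that favor recent edges appear earlier in sliding-window graph algorithms [2]. Theorem 2 adapts these ideas.

The closest lower bound for dynamic DBSCAN known to us is that of Gan and Tao [6]. It gives roughly $N^{1/3}$ time per operation in fixed dimension $d\ge3$, assuming the hardness of unit-spherical emptiness checking, and it allows arbitrary deletions. Our bound concerns a different model. It needs no hypothesis, uses only first-in-first-out deletions, and determines the dependence on memory, threshold and stride. Relaxed definitions admit fast dynamic algorithms [6, 14]. Partitioning into clique cells is standard in Euclidean [3] and metric [12] DBSCAN.

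Switching rows and columns on and off is the usual device in reductions from online matrix-vector multiplication [8]. Hiding one entry per row segment, and bounding the probes that find it, follows Chakraborty et al. [1]. Lemma 1 combines this with Razborov's lemma [13] to handle one-bit answers. Garg et al. [7] prove related static bounds, including one for disjointness queries among stored sets. Our splitting of queries is a one-time pad whose key expires from the window.

Remembering sparse submatrices is due to Larsen and Williams [11] and was refined in [1]. Section 4.2 records row prefixes in unary, which gives a deterministic amortized bound without logarithmic loss.

## 7 CONCLUSION

Nostalgic cores give a provable saving in the access model. With $O(1)$ words per point, counting $\lambda$ later neighbors multiplies DenForest's worst-case cost by about $\min\{\lambda,N/b\}$, up to a logarithmic factor. For DBSCAN in doubling metrics, extra memory lowers the cost in exact inverse proportion over the range of Corollary 1. It remains open whether a comparable separation holds in fixed Euclidean dimension, and whether the access bound of Theorem 3 can also be achieved in CPU time.
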